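# Probabilistic Analysis of the Lasserre Hierarchy for the k-Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming relaxation of the $k$-median problem has a constant gap in the uniform cost model and in a random graph model. We study how much of this gap stronger relaxations can remove. Let $k=\lceil n^\gamma\rceil$ with $0<\gamma<1$ fixed, and let $t=\lfloor 1/\gamma\rfloor$. In the uniform cost model the optimum is asymptotic to $n/k$. We show that, with high probability, no level of the Lasserre hierarchy up to $(\log n)^{1/4}$ gives a bound above $(\sigma_t+o(1))n/k$, even after any fixed finite family of "sieve" inequalities is added. Here $\sigma_t<1$ is the value of a sieve problem for the Poisson process. If $1/\gamma$ is not an integer, linear programs of polynomial size with sieve inequalities come arbitrarily close to this bound. For $\gamma>1/3$ none of these levels improves asymptotically on the original relaxation, which gives half the optimum. For $\gamma<1/3$ the third level gives more than 77 percent. We prove analogous results for random graphs with edge probability $\alpha/k$, for fixed $\alpha$ and $\gamma<1/2$. In both models, branching on the location variables with these Lasserre levels as bounds requires $n^{\Omega(k)}$ nodes.

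## 1. Introduction

The $k$-median problem has a reputation for an unusually good linear programming relaxation. Ahn, Cooper, Cornuéjols and Frieze [1] tested this reputation on random instances. They found a very small gap in the Euclidean plane. In the uniform cost model and in a random graph model they found a large gap, and they gave conditions under which branch and bound comes close to complete enumeration. Their work leaves open whether a better relaxation would remove the difficulty. We answer this question for the Lasserre hierarchy, strengthened by a natural class of valid inequalities. The answer depends on $k$ through a sequence of thresholds $n^{1/3},n^{1/4},\dots$, which the original relaxation does not detect.

Given costs $d_{ij}\ge0$ for $1\le i,j\le n$, the problem is

$$z_{IP}=\min\sum_{i,j}d_{ij}y_{ij}\tag{1}$$

$$\sum_j y_{ij}=1,\qquad \sum_j x_j=k,\qquad 0\le y_{ij}\le x_j\le 1,\tag{2}$$

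with all variables integral. We call $i$ a *client*, and $j$ a *center* if $x_j=1$. Dropping integrality gives $z_{LP}$.

Level $\ell$ of the Lasserre hierarchy [12] is a semidefinite program of size $n^{O(\ell)}$. Its variable is a linear functional $\tilde E$ on polynomials in $(x,y)$ of degree at most $2\ell$. It requires $\tilde E1=1$ and $\tilde Ep^2\ge0$ for $\deg p\le\ell$. It also requires $\tilde E$ to vanish on the multiples, of degree at most $2\ell$, of the equations in (2) and of

$$x_j^2=x_j,\qquad y_{ij}^2=y_{ij},\qquad y_{ij}x_j=y_{ij},\qquad y_{ij}y_{ij'}=0\quad(j\ne j').$$

The minimum of $\tilde E\sum d_{ij}y_{ij}$ is denoted by $z_\ell$. The slack of each inequality in (2) equals its own square modulo these equations. Hence $z_{LP}\le z_1\le z_2\le\dots\le z_{IP}$.

Throughout, $k=\lceil n^\gamma\rceil$ with $0<\gamma<1$ fixed, and $t=\lfloor1/\gamma\rfloor$. We write *whp* for "with probability tending to 1". Logarithms are natural and $n$ is large.

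In the first model the $d_{ij}$ are independent and uniform on $[0,1]$. Here $z_{IP}\sim n/k$ and $z_{LP}\sim n/2k$ whp [1, Theorem 8]. In Section 2 we introduce *sieve inequalities*. These bound the cost of a client from below by a polynomial in the numbers of centers at various distances from it. They lead to constants

$$\tfrac12=\sigma_1=\sigma_2<\sigma_3\le\sigma_4\le\dots<1,\qquad \sigma_t\to1.$$

Theorem 1 shows that whp no level $\ell\le(\log n)^{1/4}$, with any fixed finite family of sieve inequalities, exceeds $(\sigma_t+o(1))n/k$. When $1/\gamma$ is not an integer, linear programs with $O(n^t+n^2)$ variables approach this value, so $\sigma_t$ is the exact limit of the strengthened hierarchy. For the hierarchy without sieve inequalities, $k=n^{1/3}$ is the threshold below which it begins to improve on $z_{LP}$.

In the second model $d_{ij}$ is the distance in the random graph $G_n(\alpha/k)$, where $\alpha>0$ is fixed and $\gamma<1/2$. Here $z_{IP}\sim(1+e^{-\alpha})n$ and $z_{LP}\sim(1+\max(0,1-\alpha))n$ whp [1, Lemmas 4 and 5]. Theorem 2 gives the corresponding result, with explicit constants when $\alpha\le1$. For $\alpha=1$ and nonintegral $1/\gamma$, the limiting relative gap of the strengthened hierarchy is as follows.

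| Range of $\gamma$ | Limiting gap |
|---|---|
| $1/3<\gamma<1/2$ | $1/(e+1)\approx.269$ |
| $1/5<\gamma<1/3$ | $\approx.0253$ |
| $1/7<\gamma<1/5$ | $\approx.0009$ |

In Section 6 we show that branching on the $x_j$ cannot overcome these gaps in fewer than $n^{\Omega(k)}$ nodes, even if $z_\ell$ is computed at every node.

Recent work on $k$-median relaxations and approximation, such as [6, 13], concerns the worst case. We know of no earlier analysis of the hierarchy in these random models. Random covering instances were used against the Lovász–Schrijver hierarchy in [2]. The principle that polynomial minorants give certificates, and that distributions with matching moments obstruct them, comes from random constraint satisfaction [3, 11]. For constraints of bounded arity on $O(k)$ variables, the threshold for matching $t$ moments is about $k^{(t+1)/2}$ constraints. In our problem a client involves about $n/k$ variables, and for $t\ge2$ the threshold turns out to be $k^{t+1}$ clients. Thresholds of the latter kind appear for statistical queries in sparse Gaussian problems [8]. Our minorants are the classical sieve polynomials; see [5, 15].

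Our feasible functionals are built by the pseudo-calibration method of Barak et al. [4]. The hard part of that method is to prove positivity. In [4, 14], and in the closest earlier result, on non-Gaussian component analysis [9], this is done by factoring sums of graph matrices. Section 3 gives a different argument for bounded densities. We construct an approximate inverse of the moment matrix and deduce positivity by continuity. The exponential weights in this argument follow an idea of Combes and Thomas [7].

We will use the following standard bound [10].

**Lemma 1.** If $S$ is a sum of independent random variables in $[0,1]$ with mean $\mu$, then $\Pr(|S-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon<1$. The bound on the upper tail remains valid when $\mu$ is an upper bound on the mean.

## 2. Sieve inequalities

We describe both models by *marks* $u_{ij}$, uniform on $[0,k]$, and a function $f$. Put $C_i=\sum_jf(u_{ij})y_{ij}$.

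In the uniform cost model, $u_{ij}=kd_{ij}$ and $f(u)=u$. The objective is $\sum_iC_i/k$.

In the graphical model, the marks $u_{ij}=u_{ji}$ are independent for $i<j$, and $u_{ii}=k$. The edges are the pairs with $u_{ij}\le\alpha$, and $f(u)=1_{u>\alpha}$. Since $\gamma<1/2$, the graph has diameter 2 whp. The objective is then $n+\sum_iC_i-2\sum_iy_{ii}$, and $0\le\sum_i y_{ii}\le k=o(n)$.

Fix radii $0=\rho_0<\dots<\rho_R$ and put $\lambda_c=\rho_c-\rho_{c-1}$. Let $N_i=(N_{i1},\dots,N_{iR})$, where

$$N_{ic}=\sum_{j:\ \rho_{c-1}<u_{ij}\le\rho_c}x_j .$$

For $N\in\mathbb Z_+^R$, let $c$ be the first index with $N_c>0$, with $c=R+1$ if $N=0$. Put $f_\rho(N)=\inf_{u>\rho_{c-1}}f(u)$. A *sieve* is a choice of radii and a polynomial $Q$ with $Q\le f_\rho$ on $\mathbb Z_+^R$. Every integral solution satisfies

$$C_i\ge Q(N_i)\qquad(i=1,\dots,n).\tag{3}$$

For a finite family $\mathcal S$ of sieves of degree at most $2\ell$, let $z_\ell(\mathcal S)$ be the value of level $\ell$ with the added constraints $\tilde EC_i\ge\tilde EQ(N_i)$. The family never depends on $n$.

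The *sieve LP* for a sieve of degree at most $t$ has the constraints (2) and variables $x_I\ge0$ for $|I|\le t$, with

$$x_\emptyset=1,\qquad x_{\{j\}}=x_j,\qquad\sum_{j\notin I}x_{I\cup\{j\}}=(k-|I|)x_I\quad(|I|<t).$$

It also has the constraints (3), with each product $\prod_{j\in I}x_j$ replaced by $x_I$. Level $t$ with the same sieve implies all of these constraints.

Let Po be the law of independent Poisson variables with means $\lambda_1,\dots,\lambda_R$. Define

$$\sigma_t=\sup\{E_{\rm Po}Q:\ Q\text{ is a sieve of degree at most }t\},\tag{4}$$

where the radii also vary. In Lemmas 2–4, $t$ may be any positive integer, and $t'$ is the largest odd integer not exceeding $t$.

**Lemma 2.**

(a) In the uniform cost model, $\sigma_1=\sigma_2=1/2$, $\sigma_3\ge4\log2-2$, $\sigma_t<1$ and $\sigma_t\to1$.

(b) In the graphical model, $\sigma_t=\sigma_t(\alpha)<e^{-\alpha}$ and $\sigma_t((1-\varepsilon)\alpha)\le\sigma_t(\alpha)+\varepsilon$ for $0<\varepsilon<1$. If $\alpha\le1$, then $\sigma_t=\sum_{j=0}^{t'}(-\alpha)^j/j!$.

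*Proof.* Call a polynomial $b$ a *minorant* if $b(s)\le1_{s=0}$ on $\mathbb Z_+$. The Bonferroni minorant $\sum_{j\le t'}(-1)^j\binom sj$ has mean $\sum_{j\le t'}(-\lambda)^j/j!$ under the Poisson law with parameter $\lambda$. The Selberg minorant

$$b(s)=(1-s)(1-\beta s)^2,\qquad\beta=1/(\lambda+2),\tag{5}$$

has mean $(2-\lambda)/(2+\lambda)$.

In the graphical model a minorant is a sieve with $\rho_1=\alpha$. In the uniform cost model, minorants $b_c$ give the sieve $\sum_c\lambda_cb_c(N_1+\dots+N_c)$. Taking Riemann sums proves all the lower bounds and $\sigma_t\to1$. In particular, $\int_0^2\frac{2-\lambda}{2+\lambda}\,d\lambda=4\log2-2$.

For the upper bounds, put $\alpha=1$ in the uniform cost model. Regard $N$ as the vector of counts of a Poisson process of rate 1. Let $\bar Q(s)$ be the mean of $Q(N)$ given that $(0,\alpha]$ contains $s$ points. This is a polynomial of degree at most $t$. It is bounded above by $\phi(s)$, the conditional mean of $f$ at the first point. In the graphical model $\phi(s)=1_{s=0}$. In the uniform cost model $\phi(s)=1/(s+1)+1_{s=0}$.

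If $t\le2$, then $\bar Q$ is bounded above on $\mathbb Z_+$ and therefore concave. In the uniform cost model this gives $E\bar Q\le\bar Q(1)\le1/2$.

For any $t$, add a small positive multiple of $(-1)^{s+1}\binom{t+1}{s}$ to the Poisson law of $s$. This preserves $E\bar Q$ and lowers $E\phi$ by an amount independent of $Q$. The strict inequalities follow.

In the graphical model, let $\alpha\le1$ and consider the law with generating function $\sum_{j\le t'}\alpha^j(w-1)^j/j!$. Its probabilities are alternating sums with decreasing terms, so they are nonnegative. Its factorial moments agree with the Poisson ones up to order $t'$ and vanish afterwards. If $t$ is even, the coefficient of $s^t$ in $\bar Q$ is nonpositive. In either case the Poisson mean of $\bar Q$ is at most the mass of this law at 0, as claimed.

Finally, if $b$ is a minorant, so is $s\mapsto E\,b({\rm Bin}(s,1-\varepsilon))-\varepsilon$. This proves the remaining inequality. □

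**Lemma 3.**

(a) Suppose $t\gamma<1$ and fix a sieve $Q$ of degree at most $t$. Whp every solution of its sieve LP satisfies $\sum_iC_i\ge(E_{\rm Po}Q-o(1))n$.

(b) For the sieves built from (5) in the preceding proof, the inequalities (3) are implied by level 3.

*Proof.* (a) Expand $Q$ in products of falling factorials $\prod_c(N_c)_{s_c}$, and put $s=\sum s_c\le t$. Evaluated at $N_i$, such a product is the sum of $x_{j_1}\cdots x_{j_s}$ over the ordered tuples of distinct points whose marks $u_{ij}$ lie in prescribed intervals.

For a fixed tuple, the number of clients outside the tuple with these marks is binomial. Its mean is $(n-s)k^{-s}\prod\lambda_c^{s_c}=n^{\Omega(1)}$. By Lemma 1, whp all these numbers are uniformly asymptotic to their means. The variables $x_I$ are nonnegative, and their sum over ordered $s$-tuples is $(k)_s$. So the product contributes $(1+o(1))n\prod\lambda_c^{s_c}$ when summed over $i$. Now sum (3).

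(b) For a radius $\lambda$, let $N$ be the sum of the $x_j$ with $u_{ij}\le\lambda$, and let $v$ be the sum of the $y_{ij}$ with $u_{ij}>\lambda$. It suffices to show that $\tilde E(v-b(N))\ge0$. We have

$$v-b(N)=vN\,[1+2\beta-(2\beta+\beta^2)N+\beta^2N^2]+(1-v)(N-1)(1-\beta N)^2 .$$

The quadratic in brackets has discriminant $\beta^3(\beta-4)<0$, so it is a sum of squares. Modulo the equations, $vN$ is a sum of the idempotents $vx_j$, and $(1-v)(N-1)$ is a sum of idempotents $y_{ij}x_{j'}$. Thus $v-b(N)$ is a sum of squares of cubic polynomials modulo the equations. □

The next lemma is the dual form of (4).

**Lemma 4.** Fix the radii and $\varepsilon>0$. There is a finitely supported signed measure $\Delta$ on $\mathbb Z_+^R$ that annihilates all polynomials of degree at most $t$, such that ${\rm Po}+\Delta$ is everywhere positive and $E_{{\rm Po}+\Delta}f_\rho\le\sigma_t+\varepsilon$.

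*Proof.* Let $K=\{0,\dots,M\}^R$. Minimize $\sum_Kf_\rho\nu$ over measures $\nu\ge0$ on $K$ whose moments of degree at most $t$ equal those of ${\rm Po}|_K$. By linear programming duality, the minimum is $\sum_KQ_M{\rm Po}\ge0$ for a polynomial $Q_M$ of degree at most $t$ with $Q_M\le f_\rho$ on $K$.

Since $\sum_K(f_\rho-Q_M){\rm Po}\le\max f_\rho$, the $Q_M$ are bounded on $\{0,\dots,t\}^R$. Their coefficients are therefore bounded, and a subsequence converges to a sieve. Along this subsequence the minima have limit at most $\sigma_t$. Take $M$ large in the subsequence, and put $\Delta=(1-\varepsilon')(\nu-{\rm Po}|_K)$ with $\varepsilon'>0$ small. □

## 3. A positivity lemma

Let $\Omega$ be a finite set with the uniform probability measure, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. Let $V_0\subseteq V_1\subseteq\cdots$ be spaces of functions on $\Omega$, where $V_0$ consists of the constants. Let $P_j$ be the orthogonal projection on $V_j$, with $V_{-1}=0$ and $P_{-1}=0$.

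Let $a_1,\dots,a_m$, $m\le n$, be independent copies of a random variable $a$ with finitely many values. Let $h(a,s)$ satisfy $E_ah(a,s)=0$ for every $s\in\Omega$, and $1/B\le1+h\le B$ for a constant $B\ge2$. Write $h_i=h(a_i,\cdot)$.

We assume that for some fixed $0<\delta<1$ and some $\zeta\in[1/n,n^{-\delta}]$,

$$\max_s p(s)^2\le n^j\|p\|^2\qquad(p\in V_j),\tag{6}$$

$$n\,E_a\|P_j(h(a,\cdot)\varphi)\|^2\le n^{-\delta}\zeta^{\,l-j}\|\varphi\|^2\qquad(\varphi\perp V_{l-1},\ \ 0\le j,l\le\log^2n).\tag{7}$$

Condition (6) implies $\dim V_j\le n^j$. Let $D$ be the largest integer with $(3B^2)^{3D}\le n^{\delta/20}$, and put $d=\lfloor\delta D/100\rfloor$. Both are of order $\log n$. Define

$$L_r=\sum_{|T|=r}\prod_{i\in T}h_i,\qquad L=\sum_{r=0}^{2D}L_r .$$

Thus $L$ is a truncation of $\prod_i(1+h_i)$. It may take negative values.

**Lemma 5.**

(a) For every fixed $\varphi$ and $1\le r\le2D$, we have $E\langle\varphi,L_r\rangle^2\le n^{-2\delta r/3}\|\varphi\|^2$. If $\varphi\perp V_0$, the right side may be multiplied by $\zeta$.

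(b) Let $\psi$ be a fixed function with $n^{-\delta/20}\le\psi\le1$. With probability at least $1-3n^{-d}$,
$$\langle\psi p^2,L\rangle\ge\tfrac12n^{-10d}\|p\|^2\qquad\text{for all }p\in V_d.$$

*Proof.* Let $\mathcal H$ be the $L^2$ space of functions of $(a_1,\dots,a_m,s)$. It is the orthogonal sum of spaces $\mathcal H_T$. The elements of $\mathcal H_T$ depend only on $s$ and on the $a_i$ with $i\in T$, and have mean zero in each such $a_i$. Let $\mathcal H_r$ be the sum of the $\mathcal H_T$ with $|T|=r$. The projections $P_j$ act on the variable $s$. Put

$$A_iF=E_{a_i}(h_iF),\qquad A=\sum_iA_i.$$

The operator $A_i$ maps $\mathcal H_T$ into $\mathcal H_{T\setminus\{i\}}$ if $i\in T$, and kills $\mathcal H_T$ otherwise. The $A_i$ commute and $A_i^2=0$, so $e^{\tau A}=\prod_i(1+\tau A_i)$.

*Step 1: a norm in which $A$ is small.* Put $J_r=d+1+r\lceil3/\delta\rceil$. For $F=\sum F_r$ with $F_r\in\mathcal H_r$, define

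$$\|F\|_*^2=\sum_r\sum_{l=0}^{J_r}\zeta^{-l}\|(I-P_{l-1})F_r\|^2 .$$

Directly from the definition,

$$\|F\|\le\|F\|_*,\qquad\|(I-P_d)F\|\le\zeta^{(d+1)/2}\|F\|_*,\qquad\|P_dF\|_*\le2\zeta^{-d/2}\|F\|.\tag{8}$$

Also $\|P_dF\|_*\le\|F\|_*$. We claim that

$$\|AF\|_*\le n^{-\delta/3}\|F\|_*\qquad(F\in\mathcal H_{\le3D}).\tag{9}$$

It is enough to take $F\in\mathcal H_r$ with $r\ge1$ and $\|F\|_*=1$. Write $F$ as the sum of $F^{(j)}=(P_j-P_{j-1})F$ for $j<J_r$ and a remainder $F^{(J_r)}$. Then $\|F^{(j)}\|^2\le\zeta^j$ for every $j\le J_r$.

Let $l\le J_{r-1}$. The adjoint form of (7) shows that $(I-P_{l-1})A_iP_j$ has squared norm at most $n^{-1-\delta}\zeta^{l-j}$. Each component of $AF$ is a sum of at most $n$ terms, and each component of $F$ occurs in $r$ of these sums. By Cauchy–Schwarz,

$$\|(I-P_{l-1})AF^{(j)}\|^2\le rn^{-\delta}\zeta^l\qquad(j<J_r).$$

For the remainder, $\|A_i\|\le B$ gives $\|AF^{(J_r)}\|^2\le rnB^2\zeta^{J_r}$. This also is at most $rn^{-\delta}\zeta^l$, because $\zeta^{\lceil3/\delta\rceil}\le n^{-3}$. Summing over $j$ and $l$ gives $\|AF\|_*^2\le r(J_r+1)^3n^{-\delta}$, which proves (9).

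If $G\in\mathcal H_r$ does not depend on $s$, then $\|G\|_*=\|G\|$ and

$$E\big[G\langle\varphi,L_r\rangle\big]=\langle\varphi,A^rG\rangle/r!.$$

Take $G=\langle\varphi,L_r\rangle$ and apply (9). This proves the first part of (a). The second follows from $\|(I-P_0)F\|\le\zeta^{1/2}\|F\|_*$.

*Step 2: inversion on functions of low degree in the $a_i$.* Fix $s$, and split the functions of $a$ into constants and functions of mean zero. Multiplication by $1+\tau h$ then has the block factorization

$$\begin{pmatrix}1&\tau h^T\\ \tau h&I+\tau\hat h\end{pmatrix}=\begin{pmatrix}1&0\\ \tau h&I\end{pmatrix}\begin{pmatrix}1&0\\0&I+\tau\hat h-\tau^2hh^T\end{pmatrix}\begin{pmatrix}1&\tau h^T\\0&I\end{pmatrix},$$

where $\hat h$ is the compression of multiplication by $h$. For complex $|\tau|\le1$, the lower block of the middle factor has norm at most $3B^2$. For $\tau\in[0,1]$, its quadratic form is the variance under the density $1+\tau h$, so the block is at least $I/B$.

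Let $\mathcal M_\tau$ denote multiplication by $\psi\prod_i(1+\tau h_i)$. Taking tensor products gives

$$\mathcal M_\tau=e^{\tau A^*}\psi\Sigma_\tau e^{\tau A}.$$

Here $\Sigma_\tau$ acts separately for each $s$ and preserves each $\mathcal H_r$. On $\mathcal H_r$ it has norm at most $(3B^2)^r$, and it is at least $B^{-r}I$ when $\tau\in[0,1]$.

Put $K=n^{\delta/6}$, and let $W$ multiply $\mathcal H_r$ by $K^r$. Then

$$\langle G,W\mathcal M_\tau W^{-1}F\rangle=\langle e^{\bar\tau KA}G,\ \psi\Sigma_\tau e^{\tau A/K}F\rangle.\tag{10}$$

By (9), for $|\omega|\le K$ the operator $e^{\omega A}-I$ has $*$-norm at most $2n^{-\delta/6}$ on $\mathcal H_{\le3D}$.

Let $\mathcal G=P_d\mathcal H_{\le D}$, and let $\Gamma_\omega$ be the operator $P_de^{\omega A}$ on $\mathcal G$. It is invertible, and its inverse has $*$-norm at most 2. Using (8), we obtain for $F\in\mathcal G$

$$\|\Gamma_\omega^{-1}F\|\le4n^{d/2}\|F\|,\qquad\|e^{\omega A}\Gamma_\omega^{-1}F-F\|\le n^{-\delta/6}\|F\|.\tag{11}$$

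For the second estimate, note that the difference equals $(I-P_d)(e^{\omega A}-I)\Gamma_\omega^{-1}F$.

Let $\tau\in[0,1]$ and $F\in\mathcal G$. Put $F'=\Gamma_{\tau/K}F$ and $G=\Gamma_{\tau K}^{-1}F'$. By (10), (11) and the choice of $D$,

$$\langle G,W\mathcal M_\tau W^{-1}F\rangle\ge\big(n^{-\delta/20}B^{-D}-3n^{-\delta/6}(3B^2)^D\big)\|F'\|^2\ge n^{-2d}\|F\|\|G\|.$$

So the compression of $W\mathcal M_\tau W^{-1}$ to $\mathcal G$ has an inverse of norm at most $n^{2d}$. Consequently, for each unit vector $v\in V_d$ there is $X_v\in\mathcal G$ such that

$$\text{the projection of }\mathcal M_\tau X_v\text{ on }\mathcal G\text{ is }v,\qquad\|WX_v\|\le n^{2d}.\tag{12}$$

*Step 3: an approximate inverse of the moment matrix.* Let $M_\tau$ be the random symmetric operator on $V_d$ given by

$$M_\tau p=P_d\Big(\psi p\sum_{r\le2D}\tau^rL_r\Big).$$

For $r>2D$, the function $\psi L_rX_v$ is orthogonal to $\mathcal H_{\le D}$. So by (12), $M_\tau X_v-v$ is the part of $M_\tau X_v$ in $\mathcal H_{D+1}\oplus\dots\oplus\mathcal H_{3D}$.

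For $G\in P_d\mathcal H_{\le3D}$ and $|\omega|=1$, equations (8)–(10) give

$$|\langle G,W\mathcal M_\omega X_v\rangle|\le16n^{3d+\delta/20}\|G\|.$$

By Cauchy's estimate, the same bound holds for each coefficient of this polynomial in $\omega$. Summing the first $2D+1$ coefficients gives $\|WM_\tau X_v\|\le n^{4d}$. Hence

$$\|M_\tau X_v-v\|\le K^{-D}n^{4d}\le n^{-12d}.$$

Let $X_\tau$ be the random matrix with columns $X_v$, as $v$ runs over an orthonormal basis of $V_d$. In the Frobenius norm,

$$E\|X_\tau\|_F^2\le n^{5d},\qquad E\|M_\tau X_\tau-I\|_F^2\le n^{-23d}.$$

By Markov's inequality, $M_\tau$ has smallest singular value at least $\frac12n^{-10d}$, except with probability $n^{-15d}+4n^{-23d}$.

*Step 4: continuity.* With probability at least $1-2n^{-d}$, this bound holds simultaneously at all multiples $\tau\in[0,1]$ of $n^{-14d}$.

By (a) and (6), each coefficient of the matrix polynomial $M_\tau$ has expected squared Frobenius norm at most $n^{3d}$. So with probability at least $1-n^{-d}$, the map $\tau\mapsto M_\tau$ is $n^{3d}$-Lipschitz on $[0,1]$.

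When both events occur, no $M_\tau$ with $\tau\in[0,1]$ is singular. Since $M_0$ is positive definite, so is $M_1$, and its smallest eigenvalue is at least $\frac12n^{-10d}$. □

We also need to let $\varphi$ and $\psi$ depend on a few of the $a_i$.

**Lemma 6.** Let $|U|=o(\log n)$ and $g_U=\prod_{i\in U}(1+h_i)$. Let $\varphi,\psi$ be random functions such that $(\varphi,\psi,(a_i)_{i\in U})$ is independent of $(a_i)_{i\notin U}$.

(a) $E\langle\varphi,L-g_U\rangle^2\le n^{-\delta/2}E\|\varphi\|^2$. In particular, $E\langle\varphi,L\rangle^2\le nE\|\varphi\|^2$.

(b) If $n^{-\delta/40}\le\psi\le1$, then with probability at least $1-4n^{-d}$ we have $\langle\psi p^2,L\rangle\ge0$ for all $p\in V_d$.

*Proof.* Condition on $\varphi$, $\psi$ and $(a_i)_{i\in U}$. Define $L'_r$ and $L'$ from the indices outside $U$. Then

$$L=\sum_{T\subseteq U}\Big(\prod_{i\in T}h_i\Big)\sum_{r\le2D-|T|}L'_r .$$

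The terms with $r=0$ sum to $g_U$. Since $(1+B)^{|U|}=n^{o(1)}$, part (a) follows from Lemma 5(a).

For (b), apply Lemma 5(b) to $L'$ with the weight $\psi g_U/B^{|U|}$. The difference $L-g_UL'$ involves only $L_r'$ with $r>D$. By Lemma 5(a) and (6), the quadratic form $\langle\psi p^2,L-g_UL'\rangle$ on $V_d$ has expected squared Frobenius norm at most $n^{-50d}$. Its norm is therefore below $n^{-11d}$ with probability at least $1-n^{-d}$. □

## 4. The uniform cost model

We now return to $t=\lfloor1/\gamma\rfloor$ and take the $d_{ij}$ independent and uniform on $[0,1]$.

**Theorem 1.** Let $k=\lceil n^\gamma\rceil$ with $0<\gamma<1$ fixed, and let $1\le\ell\le(\log n)^{1/4}$.

(a) For every fixed finite family $\mathcal S$ of sieves of degree at most $2\ell$, whp
$$z_\ell(\mathcal S)\le(\sigma_t+o(1))\,n/k.$$

(b) If $1/\gamma$ is not an integer, then for every $\varepsilon>0$ there is a sieve of degree at most $t$ whose sieve LP has value at least $(\sigma_t-\varepsilon)n/k$ whp.

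(c) If $\gamma>1/3$, then $z_\ell\sim z_{LP}\sim\frac12z_{IP}$ whp. If $\gamma<1/3$, then $z_3\ge(4\log2-2-o(1))z_{IP}$ whp, where $4\log2-2=.7725\ldots$

Part (b) is Lemma 3(a). Part (c) follows from (a), Lemmas 2 and 3, and the values of $z_{IP}$ and $z_{LP}$. To prove (a) we construct a signed measure on integral solutions. Integration against it satisfies all the equations automatically, so it remains to check positivity, the cost and the sieve inequalities.

*Proof of Theorem 1(a).* Since $\sigma_1=\sigma_2$, we replace $t$ by 2 if $t=1$. We may take $\ell=\lfloor(\log n)^{1/4}\rfloor$. Fix a small $\varepsilon>0$.

**Blocks and lists.** Put $\kappa=\lfloor(1-\varepsilon)k\rfloor$ and $q=\lfloor\min(n/k,k^{1-\eta})\rfloor$. Because $t\ge2$ and $(t+1)\gamma>1$, we can fix $\eta,\delta>0$ so that

$$(\kappa q)^{(t+1)/2}\ge n^{1+2\delta},\qquad q\ge n^\delta.\tag{13}$$

Choose $\kappa$ disjoint *blocks* of $q$ points each, and a further *reserve* of $k-\kappa$ points. A state $s\in\Omega=[q]^\kappa$ opens one point in each block and all the reserve points. Number these centers $1,\dots,k$, with the blocks first. A vector $w\in[k]^n$ assigns the clients to them. Each pair $(s,w)$ is then an integral solution.

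Take the radii $\rho_c=c\varepsilon$ for $c\le R=\lceil\varepsilon^{-3}\rceil$. A *list* consists of $m_c=\lfloor\lambda_cq\rfloor$ block points of *class* $c$, for each $c\le R$, all in different blocks.

We choose a list $a_i$ for client $i$ as follows. Say that a block offers a point of class $c$ if exactly one of its points has $(1-2\varepsilon)u_{ij}\le\rho_R$, and for this point $(1-2\varepsilon)u_{ij}\in(\rho_{c-1},\rho_c]$. Since $q=o(k)$, the number of such blocks is binomial with mean asymptotic to $\lambda_cq(1-\varepsilon)/(1-2\varepsilon)$. Choose $m_c$ of the offered points at random for each $c$. If too few are offered, which has probability $e^{-\Omega(q)}$, take an independent uniformly random list instead. By symmetry, the lists are independent and uniformly distributed.

Let $Y_c(a,s)$ be the number of open points of class $c$ in the list $a$, and put $|Y|=\sum_cY_c$. If either $a$ or $s$ is fixed and the other is uniform, $Y$ has the law ${\rm Bi}=\prod_c{\rm Bin}(m_c,1/q)$. This law tends to Po. With $\Delta$ from Lemma 4, define

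$$h(a,s)=\Delta(Y)/{\rm Bi}(Y).$$

Then $E_ah(a,s)=0$, and $1/B\le1+h\le B$ for a constant $B$. Let $V_j$ be the span of the functions of $s$ that depend on at most $j$ blocks. For $\varphi\in V_t$, the conditional mean $E(\varphi\mid Y)$ is a polynomial of degree at most $t$. Hence $h(a,\cdot)\perp V_t$ for every $a$.

**Verification of (6) and (7).** Put $e_b=q1_{s_b=s_b'}-1$ and $e_I=\prod_{b\in I}e_b$. The kernels $e_I$ define mutually orthogonal projections, and $P_j$ has kernel $\sum_{|I|\le j}e_I$. Its diagonal value is at most $n^j$, which gives (6).

By symmetry,

$$E_ah(a,s)h(a,s')=\sum_S\beta_{|S|}\binom{\kappa}{|S|}^{-1}(q-1)^{-|S|}e_S .$$

Here $\beta_r$ is the mean squared norm of $(P_r-P_{r-1})h(a,\cdot)$. Thus $\beta_r=0$ for $r\le t$, and $\sum\beta_r\le B^2$.

The quadratic form $E_a\|P_j(h\varphi)\|^2$ has as its kernel the product of the last two kernels. Its eigenvalues are the coefficients of the $e_J$ in that product. We must bound them for $|J|\ge l$.

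We have $e_b^2=(q-1)+(q-2)e_b$. So the coefficient of $e_J$ in $(q-1)^{-|S|}e_Se_I$ vanishes unless

$$I=(S\setminus J)\cup(J\setminus O)\quad\text{for some }O\subseteq S\cap J,$$

and then it is at most $(q-1)^{-|O|}$. Writing $v=|S\cap J|$, the condition $|I|\le j$ becomes

$$v+|O|\ge|S|+|J|-j.\tag{14}$$

It also forces $|S|\le|J|+j$ and $|O|\ge|J|-j$.

Put $\kappa_*=\kappa/(8\log^6n)$ and $\zeta=(\kappa_*q)^{-1/2}$. Since $q\le\kappa_*$, we have $1/\kappa_*\le\zeta\le1/q$.

Suppose first that $|J|\le\log^3n$. A uniform set $S$ of given size meets $J$ in $v$ elements with probability at most $(|J||S|/\kappa)^v$. There are at most $2^v$ choices of $O$, and $(q-1)^{-|O|}\le2^vq^{-|O|}$. So each $v$ contributes at most $B^2$ times the largest value of

$$\kappa_*^{-v}q^{-|O|}\le\zeta^{v+|O|}\le\zeta^{t+1}\zeta^{l-j},$$

where we used $|O|\le v$ and (14). Summing over $v$ and using (13) gives the bound required in (7).

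If $|J|>\log^3n$, then $|O|\ge|J|/2$. The eigenvalue is at most $B^22^{|J|}(q-1)^{-|J|/2}=e^{-\Omega(\log^4n)}$, which is more than enough. Lemmas 5 and 6 therefore apply.

**The assignment.** Put $H=\lceil(\log n)^{4/3}\rceil$ and $\xi=\varepsilon^3$. With $T_\mu$ the Chebyshev polynomial, let

$$\chi(y)=(1-\xi)\left(1-\frac{T_\mu\big((H+1-2y)/(H-1)\big)^2}{T_\mu\big((H+1)/(H-1)\big)^2}\right).$$

For a suitable $\mu=O(\sqrt H)$, we have $\chi(0)=0$ and $1-2\xi\le\chi\le1-\xi$ on $[1,H]$. Also $|\chi(y)|\le y^{2\mu}$ for $y>H$.

Let $b_i^*$ be the cheapest reserve point for client $i$, and let $f_i^*$ be its cost under $f$. Write $Y=Y_i=Y(a_i,s)$. If block $b$ contains a point $j$ of class $c$ in the list $a_i$, put

$$\theta_i(b)=x_j\,\frac{\chi(Y_c)}{Y_c}\prod_{c'<c}(1-\chi(Y_{c'})),$$

where $\chi(y)/y$ is read as a polynomial. Put $\theta_i(b_i^*)=\prod_c(1-\chi(Y_c))$, and let all other $\theta_i(b)$ be zero.

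These functions of $s$ belong to $V_{O(\sqrt H)}$ and sum to 1 identically. When $|Y_i|\le H$ they are probabilities. The client then uses its first nonempty class, if there is one, with probability at least $1-2\xi$.

Each nonzero $\theta_i(b)$ is $x_j$ or 1 times a second factor. Let $\hat\theta_i(b)$ be obtained by clipping that factor to $[H^{-2},1]$. Then $\hat\theta_i=\theta_i$ when $|Y_i|\le H$. In general $|\theta_i(b)|\le(1+|Y_i|)^{O(\sqrt H)}$. Since $\Pr(|Y_i|=y)\le\rho_R^y/y!$, we have

$$E_s\big[(1+|Y_i|)^{\log n}\,1_{|Y_i|>H}\big]\le e^{-H}.\tag{15}$$

Define

$$\Phi(\varphi)=E_s\Big[L(s)\sum_w\varphi(s,w)\prod_i\theta_i(w_i)\Big],\qquad\tilde E=\frac{\Phi+\vartheta E_0}{\Phi(1)+\vartheta}.$$

Here $E_0$ is expectation for uniform $(s,w)$, and $\vartheta=1/(k\sqrt{\log n})$. By Lemma 5(a), $\Phi(1)=1+o(1)$ whp.

**Positivity.** Let $\mathcal V$ be the span of the functions of at most $2\ell$ coordinates of $(s,w)$. It contains every polynomial of degree at most $\ell$ in $(x,y)$. It has an $E_0$-orthonormal basis of $n^{O(\ell)}$ functions, each depending on at most $2\ell$ coordinates and bounded by $n^\ell$.

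For any real weights $\theta$ with sum 1,

$$\sum_b\theta(b)\varphi(b)^2=\Big(\sum_b\theta(b)\varphi(b)\Big)^2+\sum_{b<b'}\theta(b)\theta(b')(\varphi(b)-\varphi(b'))^2 .$$

Applying this to each $w_i$ gives, for $\varphi\in\mathcal V$,

$$\Phi(\varphi^2)=\sum_{|U|\le2\ell}\ \sum_{(b_i<b_i')_{i\in U}}\Big\langle(\partial\varphi)^2\prod_{i\in U}\theta_i(b_i)\theta_i(b_i'),\ L\Big\rangle.\tag{16}$$

Here $\partial\varphi$ is obtained by taking the difference between $w_i=b_i$ and $w_i=b_i'$ for $i\in U$, and averaging with the weights $\theta_i$ for $i\notin U$. It belongs to $V_{O(\ell\sqrt H)}$, and $\ell\sqrt H=O((\log n)^{11/12})=o(d)$.

Replace $\theta_i$ by $\hat\theta_i$ in the displayed product in (16), leaving $\partial\varphi$ unchanged. Absorb the factors $x_j=x_j^2$ into the square. Each nonzero term then has the form $\langle\psi p^2,L\rangle$, with $p\in V_d$ and $H^{-8\ell}\le\psi\le1$. The function $\psi$ depends only on the clients in $U$. By Lemma 6(b), whp all $n^{O(\ell)}$ terms are nonnegative for every $\varphi$.

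The replacement changes the quadratic form (16). In the chosen basis, each entry of the change is a sum of $n^{O(\ell)}$ terms $\langle\varphi',L\rangle$. Each $\varphi'$ depends on the marks and lists of at most $4\ell$ clients, and vanishes unless $|Y_i|>H$ for one of them. By (15), $E\|\varphi'\|^2\le n^{O(\ell)}e^{-H}$.

Since $\ell\log n=o(H)$, Lemma 6(a) and Markov's inequality show that the change has norm at most $n^{-3}$ whp. As $\vartheta>n^{-3}$, we conclude that whp

$$\tilde E\varphi^2\ge0\qquad\text{for all }\varphi\in\mathcal V.\tag{17}$$

**The cost.** Let $\bar C_i(s)$ be the average of $C_i$ with the weights $\theta_i$. We have $Ef_i^*\le1/\varepsilon$ and $E(f_i^*)^2=O(1)$. Together with (15), this gives $E\|\bar C_i\|^2=O(1)$. By Lemma 6(a), whp

$$\sum_i\Phi(C_i)=\sum_i\langle\bar C_i,1+h_i\rangle+o(n).$$

The terms on the right are independent with bounded variance, so it suffices to bound their means.

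Under the density $1+h_i$, the vector $Y_i$ has the law $\nu={\rm Bi}+\Delta$. Thus $E_\nu f_\rho\le\sigma_t+2\varepsilon$, and $\nu(0)\le2/\rho_R\le2\varepsilon^2$. A point in the first nonempty class costs at most $(f_\rho(Y_i)+\varepsilon)/(1-2\varepsilon)$. The reserve marks are independent of the list. Hence the mean is at most

$$\frac{\sigma_t+3\varepsilon}{1-2\varepsilon}+2\xi\Big(2\rho_R+\frac1\varepsilon\Big)+\frac{\nu(0)}\varepsilon+o(1)=\sigma_t+O(\varepsilon)+o(1).$$

The implied constant here is absolute. The term $\vartheta E_0$ adds at most $\vartheta nk=o(n)$. So whp

$$\tilde E\sum_iC_i\le(\sigma_t+O(\varepsilon))n.\tag{18}$$

**The sieve inequalities.** Fix a sieve $Q\in\mathcal S$, with its own radii, and put $S_i(s)=\bar C_i(s)-Q(N_i(s))$. If $|Y_i|\le H$, then $S_i\ge0$ by (3). Suppose also that $|N_i|\le H$, that $f_i^*\le H$, and that the list was chosen from offered points. Then $S_i\le H^{c_0}$ for a constant $c_0$.

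These conditions fail with probability $e^{-\Omega(H)}$. Let $\hat S_i$ be $S_i$ clipped to $[0,H^{c_0}]$. By (15), $E\|S_i-\hat S_i\|^2\le n^{-10}$. Lemma 6(a) then shows that whp $|\langle S_i-\hat S_i,L\rangle|\le1/n$ for all $i$.

Apply Lemma 6(b) with $p=1$ and $\psi=(\hat S_i+1/\log n)/(H^{c_0}+1)$. It follows that whp

$$\Phi(C_i-Q(N_i))\ge-2/\log n\qquad\text{for all }i.\tag{19}$$

On the other hand, Lemma 1 applied to the reserve marks gives $E_0C_i\ge\varepsilon k/3$ for all $i$ whp. Since $Q$ is bounded above, $\vartheta E_0(C_i-Q(N_i))=\Omega(1/\sqrt{\log n})$. This outweighs (19).

Thus $\tilde E$ is feasible. Since $\varepsilon$ was arbitrary, (18) proves the theorem. □

## 5. A graphical model

Here $d_{ij}$ is the distance in $G_n(\alpha/k)$, and $\sigma_t=\sigma_t(\alpha)$ is the constant of Lemma 2(b).

**Theorem 2.** Let $\alpha>0$ and $0<\gamma<1/2$ be fixed, let $k=\lceil n^\gamma\rceil$, and let $1\le\ell\le(\log n)^{1/4}$.

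(a) For every fixed finite family $\mathcal S$ of sieves of degree at most $2\ell$, whp
$$z_\ell(\mathcal S)\le(1+\sigma_t+o(1))n.$$

(b) If $1/\gamma$ is not an integer, then for every $\varepsilon>0$ some sieve LP of degree at most $t$ has value at least $(1+\sigma_t-\varepsilon)n$ whp.

(c) Let $\alpha=1$. If $\gamma>1/3$, then $z_\ell\sim n$ whp. If $1/5<\gamma<1/3$ and $\ell\ge3$, then $z_\ell\sim4n/3$ whp.

*Proof.* Part (b) is Lemma 3(a). Part (c) follows from (a) and Lemma 3, since $\sigma_2=0$, $\sigma_3=\sigma_4=1/3$, and (5) has mean $1/3$ at $\lambda=1$.

For (a) we make three changes to the construction of Section 4.

First, the blocks and the reserve now contain at most $kq=o(n)$ points. Clients in this set receive no list, and we put $\theta_i(b_i^*)=1$ for them. Their total cost is $o(n)$. The marks from the other clients to this set are independent, and independent of the marks within it. So the independence required by Lemma 6 still holds.

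Second, we take $R=1$ and $\rho_1=(1-2\varepsilon)\alpha$, so that offered points are neighbors of the client. We apply Lemma 4 with $(1-2\varepsilon)\alpha$ in place of $\alpha$. Then $f_\rho(Y)=1_{Y=0}$. By Lemma 2(b), the mean cost of a client with a list is at most $\nu(0)+2\xi+o(1)\le\sigma_t(\alpha)+O(\varepsilon)$.

Third, we take $\vartheta=1/\sqrt{\log n}$. As $C_i\le1$, the term $\vartheta E_0$ again costs $o(n)$.

The proofs of (17)–(19) are unchanged. Whp every vertex has between $\alpha q/2$ and $2\alpha q$ neighbors in the blocks, and $o(k)$ neighbors in the reserve. Hence $E_0C_i=1-o(1)$. Moreover, $Q(N_i)$ is at most the indicator that no center is adjacent to $i$, so $E_0Q(N_i)\le e^{-\alpha/2}$. Thus $\vartheta E_0$ again outweighs (19). □

## 6. Branch and bound

Consider a search tree in which each internal node fixes a previously unfixed variable $x_j$ to 0 in one child and to 1 in the other. The bound at a node is the value of level $\ell$ with the fixings added as equations. The variables may be selected in any way.

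**Theorem 3.** Assume the model and parameters of Theorem 1 or Theorem 2, and fix $\varepsilon_0>0$. Put $z^*=(\sigma_t+\varepsilon_0)n/k$ in the first case and $z^*=(1+\sigma_t+\varepsilon_0)n$ in the second. There is $c>0$ such that, whp, every search tree whose leaves are all infeasible or have bound at least $z^*$ contains at least $n^{ck}$ nodes. In particular, whp every such procedure that solves the problem to optimality explores $n^{\Omega(k)}$ nodes.

*Proof.* Construct $\tilde E$ with $\varepsilon$ so small that the right side of (18) is at most $(\sigma_t+\varepsilon_0/2)n$.

We descend the tree while keeping the fixings consistent with some state $s\in\Omega$. Call a branching *free* if both children are consistent in this sense. At any other branching we take the consistent child. Let $\beta>0$ be small. Consider a node reached by at most $\lfloor\beta\kappa q\rfloor$ free choices of 0 and at most $\lfloor\beta\kappa\rfloor$ free choices of 1. We show that it is not a leaf.

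Call a block point *forbidden* if no consistent state opens it. The set $J$ of forbidden points has size at most $2\beta\kappa q$, and every block has a point outside $J$.

Transform each solution $(s,w)$ as follows. If the open point of a block is forbidden, replace it by a fixed permitted point of that block, and send each of its clients $i$ to $b_i^*$. The new solution respects the fixings. Each of its variables is a sum of functions of at most two coordinates of $(s,w)$. By (17), the image of $\tilde E$ is therefore feasible at the node. The value of $\sum C_i$ increases by at most

$$\sum_i\sum_{j\in J}f_i^*\,\tilde Ey_{ij}.\tag{20}$$

If $j$ is not on the list of $i$, then $\Phi(y_{ij})=0$. Such pairs contribute at most $2\vartheta\sum_if_i^*=o(n)$ whp.

For the other pairs we use $\tilde Ey_{ij}\le\tilde Ex_j$. A given block point belongs to a list with probability $O(1/k)$, and whp all $f_i^*\le\log^2n$. By Lemma 1, there is a constant $c_1$ such that whp

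$$\sum_{i:\ j\in a_i}f_i^*\le c_1n/k\qquad\text{for every block point }j.$$

Next apply Lemma 5(a) to the mean-zero function $x_j-1/q$. Since $\zeta\le1/q$, it gives $E|\Phi(x_j-1/q)|\le2n^{-\delta/3}/q$. So whp the sum of $|\tilde Ex_j-1/q|$ over all block points is $o(k)$.

None of these events depends on $J$. Therefore (20) is at most $2c_1\beta n+o(n)$, simultaneously for all the nodes considered. For small $\beta$, their bounds are below $z^*$.

It follows that every ordering of the permitted free choices occurs in the tree. The number of nodes is at least

$$\binom{\lfloor\beta\kappa q\rfloor+\lfloor\beta\kappa\rfloor}{\lfloor\beta\kappa\rfloor}\ge q^{\lfloor\beta\kappa\rfloor}=n^{\Omega(k)}.$$

By Lemma 2, $z_{IP}>z^*$ whp when $\varepsilon_0$ is small. This proves the last assertion. □

## 7. Conclusion

In both models, the strength of the hierarchy with sieve inequalities is governed by the largest $t$ for which any $t$ points have many nearby clients in common. For nonintegral $1/\gamma$, a linear program can exploit these $t$ moments up to an arbitrarily small error. The semidefinite constraints of levels up to $(\log n)^{1/4}$ add nothing to it asymptotically. The remaining gap is small when $\gamma$ is small, but it is positive for every fixed $\gamma$ in the ranges studied. Branching on the $x_j$ with Lasserre bounds needs $n^{\Omega(k)}$ nodes to reduce it below the sieve gap by a fixed amount.

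Several questions remain:

1. What happens at the thresholds $\gamma=1/3,1/4,\dots$?
2. What is the exact limit of the hierarchy without sieve inequalities when $\gamma<1/3$, outside the case settled by Theorem 2(c)?
3. What is the value of $\sigma_3$ in the uniform cost model?
4. Do Theorems 1 and 2 extend to levels that are a small power of $n$?
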